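# Separable Products of Multivalued Operators: Cyclic Quasimonotonicity, Indices and Exact Potentials

Claude

*Autonomous unpublished manuscript*

**Abstract.** A theorem of Crouzeix and Hassouni decides the quasimonotonicity of a finite separable product of operators from the monotonicity indices of its factors. Quasimonotonicity is a condition on cycles of length two. We prove that the same criterion, with cyclic indices, decides cyclic quasimonotonicity, and that it fails for cycles of length at most $n$ for every finite $n\ge3$. The factors have nonempty values on arbitrary convex sets, and at least two of them are not contained in the normal cone operator of their domain. For both lengths two and arbitrary, infinitely many factors are allowed when the pairing converges absolutely. In a cyclically quasimonotone product of this kind, all factors but at most one are cyclically monotone. If there are finitely many factors and the exceptional one is integrable along segments, the product has an exact additive potential.

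**Mathematics Subject Classifications (2020).** 47H04, 47H05, 26B25, 90C26.

**Key words:** separability, cyclic quasimonotonicity, monotonicity index, potentials.

## 1. Introduction

Throughout, $C$ is a nonempty convex subset of a real linear space $E$, and $E'$ is a space of linear forms on $E$. An *operator* on $C$ assigns a nonempty set $F(x)\subset E'$ to each $x\in C$. A *cycle* of $F$ of length $N$ is an $N$-periodic sequence $(x_j,x_j^*)$ with $x_j\in C$ and $x_j^*\in F(x_j)$. Its *increments* are

$$a_j=\langle x_j^*,x_{j+1}-x_j\rangle,\qquad j=0,\dots,N-1 .$$

For $n\in\{2,3,\dots,\infty\}$, an *$n$-cycle* is a cycle of finite length at most $n$. We call $F$

- *$n$-monotone* if $\sum_j a_j\le0$ for every $n$-cycle;
- *$n$-pseudomonotone* if no $n$-cycle has all its increments nonnegative and one of them positive;
- *$n$-quasimonotone* if no $n$-cycle has all its increments positive.

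Each property implies the next. For $n=2$ they are the usual notions, and we drop the prefix. For $n=\infty$ they are cyclic monotonicity [11] and cyclic pseudomonotonicity and quasimonotonicity [5]. In consumer theory, these two values of $n$ correspond to the weak and strong forms of the axiom of revealed preference.

Our subject is the separable product $F(x)=(F_i(x_i))_{i\in I}$ of operators $F_i$ on convex sets $C_i$. We call an operator *active* if $\langle x^*,y-x\rangle>0$ for some $x,y\in C$ and $x^*\in F(x)$. Equivalently, it is not contained in the normal cone operator of $C$.

The theory began with functions. Debreu and Koopmans [7] and Crouzeix and Lindberg [4] characterized the quasiconvex separable sums by convexity indices. Ararat, Bilir and Mastrogiacomo [1] treated topological vector spaces and infinite sums, and Lara [8] treated star quasiconvexity. For operators, Crouzeix and Hassouni obtained an index criterion for quasimonotonicity, first for continuous maps [2] and then for finitely many multivalued factors on sets with nonempty interior [3, Theorem 5.2]. This is the strongest result on products of operators that we know.

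For general cyclically quasimonotone operators on a separable Banach space, De Pascale and Pegon [6] recently constructed a quasiconvex function to whose sublevel sets the operator is normal. This potential records directions only, and it need not be unique even up to an increasing transformation.

We extend [3, Theorem 5.2] as follows, assuming that at least two factors are active.

1. The index criterion, the equivalence of quasimonotonicity and pseudomonotonicity, and the formula for the index of the product hold for $n=\infty$ as well as for $n=2$ (Theorem 5.3). In both cases no interior point is needed, and $I$ may be infinite if the pairing converges absolutely.
2. A product is cyclically quasimonotone exactly when it is quasimonotone and no active factor has positive circulation (Theorem 5.3). If $I$ is finite, all factors are active, and the nonmonotone factor, if any, is integrable along segments, then the factors have exact potentials. These are unique up to constants and have a quasiconvex sum (Theorem 5.5).
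3. The criterion is false for every other value of $n$ (Theorem 4.5).

Two arguments carry the proofs. A barrier argument replaces the Dini derivative analysis of [3]. A surgery on closed polygons then excludes positive circulation. The surgery uses a second factor as a numéraire, an idea familiar from quasilinear preferences [10]. The difficulty here is that this factor may be discontinuous and may live on an arbitrarily short segment, while the first factor may have poles.

Section 2 recalls the known case. Section 3 introduces the cyclic indices. Section 4 treats two factors, and Section 5 arbitrary families.

## 2. Cycles of Length Two

We summarize [3] for comparison; no proof below depends on its results. An operator is *$k$-monotone* when every cycle of length two satisfies

$$a_0>0\quad\Longrightarrow\quad a_1<0\ \text{ and }\ \frac1{a_0}+\frac1{a_1}\ge k. \tag{2.1}$$

The index $m(F)$ is the supremum of such $k$. Consider finitely many nonnull factors, at least two, whose domains have nonempty algebraic interiors. Theorem 5.2 of [3] states that the product is quasimonotone if and only if either all the $m(F_i)$ are nonnegative, or exactly one is negative and $\sum_i1/m(F_i)\le0$. The product is then pseudomonotone, and $1/m(F)=\sum_i1/m(F_i)$.

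Here "nonnull" must mean nonnull at an interior point, as in the proof of [3, Proposition 4.2]. Indeed, let $F_1=0$ on $[0,1)$ and $F_1(1)=1$. Its product with any quasimonotone operator is quasimonotone.

An operator that is nonnull at an interior point is active. An inactive factor has only nonpositive increments, and these vanish on constant cycles. Deleting it therefore does not affect the $n$-quasimonotonicity of a product. So a product with a single active factor is $n$-quasimonotone exactly when that factor is, and the assumption of two active factors covers every nontrivial case.

## 3. $(n,k)$-Monotone Operators

Put $\varphi_0(a)=a$ and, for $k\ne0$,

$$\varphi_k(a)=-\frac1k\ln(1-ka)\qquad\text{if } ka<1 .$$

If $ka\ge1$, put $\varphi_k(a)=+\infty$ for $k>0$ and $\varphi_k(a)=-\infty$ for $k<0$.

The map $(k,a)\mapsto\varphi_k(a)$ is continuous into $[-\infty,+\infty]$ and nondecreasing in each variable. It is strictly increasing in $a$ where it is finite, it has the sign of $a$, and $\varphi_{-k}(-a)=-\varphi_k(a)$. If $k_1,\dots,k_q>0$ and $1/k=\sum_i1/k_i$, then

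$$\varphi_k\Big(\sum_ia_i\Big)\le\sum_i\varphi_{k_i}(a_i). \tag{3.1}$$

This follows from the convexity of $-\ln$, since $1-k\sum_ia_i=\sum_i(k/k_i)(1-k_ia_i)$.

We say that $F$ is *$(n,k)$-monotone* if $\sum_j\varphi_k(a_j)\le0$ for every $n$-cycle, and we define

$$m_n(F)=\sup\{k\in\mathbb R:\ F\text{ is }(n,k)\text{-monotone}\}\in[-\infty,+\infty].$$

For $n=\infty$ and $k=1$, this is, up to sign and normalization, the multiplicative cyclical monotonicity of Pal and Wong [9].

By the properties of $\varphi$, the operator $F$ is $(n,k)$-monotone for every real $k\le m_n(F)$, and it is $n$-monotone if and only if $m_n(F)\ge0$. Moreover $m_n(F)\le m_2(F)$, and $m_n(F)<+\infty$ if and only if $F$ is active.

**PROPOSITION 3.1.** *$F$ is $(2,k)$-monotone if and only if (2.1) holds. Hence $m_2=m$.*

*Proof.* The inequality $\varphi_k(a_0)+\varphi_k(a_1)\le0$ holds if neither increment is positive, and it forces $a_1<0$ if $a_0>0$. Let $a_0>0>a_1$, and compare it with $1/a_0+1/a_1\ge k$. If $ka_0\ge1$, both fail. If $ka_1\ge1$, both hold. Otherwise each is equivalent to $a_0+a_1\le ka_0a_1$. □

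For $x,y\in C$, let $x_t=x+t(y-x)$. A *trace* of $F$ on $[x,y]$ is a function

$$\theta(t)=\langle x_t^*,y-x\rangle,\qquad x_t^*\in F(x_t),\quad t\in[0,1].$$

**PROPOSITION 3.2.** *Let $F$ be $(2,k)$-monotone and let $\theta$ be a trace on $[x,y]$.*

(i) *The interval $[0,1]$ splits into three consecutive intervals, possibly empty, on which $\theta$ is negative, zero and positive. On the first and on the third, $1/\theta(t)+kt$ is nonincreasing. Outside a countable set, $\theta$ is continuous and agrees with any other given trace.*

(ii) *If $x^*\in F(x)$, $a=\langle x^*,y-x\rangle$ and $ka<1$, then $\theta(t)\ge a/(1-kat)$ for $0<t\le1$.*

*Proof.* (i) For $t<t'$ and $\delta=t'-t$, the points $x_t,x_{t'}$ carry a cycle with increments $\delta\theta(t)$ and $-\delta\theta(t')$. Applying (2.1) in both orders gives the first two assertions, and hence continuity outside a countable set. Replacing one value of $\theta$ by that of another trace gives a trace again. So the value is forced at every continuity point interior to one of the three intervals.

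(ii) The cycle through $(x,x^*)$ and $(x_t,x_t^*)$ gives

$$\varphi_k(-t\theta(t))\le-\varphi_k(ta)=\varphi_k\Big(\frac{-ta}{1-kta}\Big),$$

and the right side is finite. □

Suppose that $m_2(F)>-\infty$. The *descent* of the oriented segment $[x,y]$ is $\int_0^1\max(-\theta,0)\,dt$. When it is finite, the *gain* of the segment is $\int_0^1\theta\,dt\in(-\infty,+\infty]$. Neither depends on the trace, and both are additive under subdivision. We extend them additively to polygonal paths in $C$.

We call $F$ *conservative* if every closed polygon with finite descent has nonpositive gain. When all traces are integrable, reversing the orientation shows that this means zero gain on every closed polygon.

**PROPOSITION 3.3.** *If $m_2(F)$ is finite and $F$ is conservative, then $m_\infty(F)=m_2(F)$.*

*Proof.* Let $k=m_2(F)$ and take any cycle. For $k\ge0$, (2.1) gives $ka_j<1$ for all $j$. So if $ka_j\ge1$ for some $j$, then $k<0$ and $\sum_j\varphi_k(a_j)=-\infty$. Otherwise, by Proposition 3.2(ii), the edge $[x_j,x_{j+1}]$ has finite descent and has gain at least

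$$\int_0^1\frac{a_j\,dt}{1-ka_jt}=\varphi_k(a_j).$$

The sum of these gains is nonpositive. □

**EXAMPLES.** (a) For $k\neq0$, let $G_k(t)=1/(kt)$ on $(0,\infty)$, as in [3]. The increments of a cycle are $b_j=(t_{j+1}/t_j-1)/k$, so that

$$\sum_j\varphi_{-k}(b_j)=\frac1k\sum_j\ln\frac{t_{j+1}}{t_j}=0. \tag{3.2}$$

(b) The function equal to $1/t$ on $(0,1]$ and to $1/(t-1)$ on $(1,\infty)$ has index $-1$; see [3, Section 3]. It has a pole inside its domain. Thus traces need not be integrable, and gains may be infinite.

## 4. The Case of Two Factors

In this section $F$ and $G$ are operators on convex sets $C$ and $D$, and $H=(F,G)$ is their product on $C\times D$. The increments of a cycle of $H$ are $a_j+b_j$, where $a_j$ and $b_j$ are the increments of the component cycles. We begin with a sufficient condition, valid for every $n$.

**THEOREM 4.1.** *Let $F$ be $(n,k)$-monotone and $G$ be $(n,l)$-monotone, with $k+l\ge0$. Then $H$ is $n$-pseudomonotone. If moreover $k<0$ and $k+l>0$, then $H$ is $(n,r)$-monotone, where $1/r=1/k+1/l$.*

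*Proof.* We may assume $l\ge k$. Then $l\ge0$, and along any $n$-cycle all the $\varphi_l(b_j)$ are finite, while all the $\varphi_k(a_j)$ are less than $+\infty$.

Suppose that $a_j+b_j\ge0$ for all $j$, strictly for one $j$. Then

$$\varphi_l(b_j)\ge\varphi_l(-a_j)=-\varphi_{-l}(a_j)\ge-\varphi_k(a_j),$$

strictly for one $j$. Summing gives $0\ge\sum_j\varphi_l(b_j)>-\sum_j\varphi_k(a_j)\ge0$, which is absurd.

For the second assertion, $r<0$ and $1/(-k)=1/l+1/(-r)$. Hence (3.1) gives

$$-\varphi_k(a_j)\le\varphi_l(b_j)-\varphi_r(a_j+b_j).$$

If some $\varphi_r(a_j+b_j)$ is $-\infty$, there is nothing to prove. Otherwise all the terms are finite, and we sum over $j$. □

Necessity rests on two propositions. The first shows that one violation of $k$-monotonicity produces violations of every sufficiently small prescribed size. This allows violations in different factors to be matched.

**PROPOSITION 4.2.** *Let $k>m_2(F)$ and $k\ne0$. For every sufficiently small $\sigma\neq0$, of either sign, $F$ has a cycle of length two with*

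$$a_0>\frac{1-e^{-\sigma}}k,\qquad a_1>\frac{1-e^{\sigma}}k .$$

*Proof.* Exchanging the two points exchanges $\sigma$ and $-\sigma$, so we may assume $k\sigma>0$. With $L=k/(1-e^{-\sigma})$, the inequalities read $a_0>1/L$ and $a_1>-1/(L-k)$. Suppose that no such cycle exists for any $L$ in an unbounded set $\mathcal L$ of numbers greater than $\max(k,0)$.

Since (2.1) fails, some trace $\theta$ has $\theta(0)>0$ and either $\theta(1)\le0$ or $1/\theta(1)>1/\theta(0)-k$. In both cases there is an affine function $\ell$, positive on $[0,1]$ and with slope greater than $-k$, such that

$$\ell(0)\theta(0)>1>\ell(1)\theta(1).$$

Let $T=\{t\in[0,1]:\ell(t)\theta(t)>1\}$. Then $0\in T$ and $1\notin T$. For $L\in\mathcal L$ and $0<\delta\le1-t$, we have the rule

$$t\in T,\quad \ell(t)\le L\delta,\quad (L-k)\delta<\ell(t+\delta)\quad\Longrightarrow\quad t+\delta\in T. \tag{4.1}$$

Indeed, $\delta\theta(t)>1/L$, so the choice of $\mathcal L$ gives $\delta\theta(t+\delta)\ge1/(L-k)$.

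By the condition on the slope of $\ell$, the step $\delta=\ell(t)/L$ satisfies both inequalities in (4.1). Iterating it from $0$ shows that every point of $[0,1]$ lies within $(\max\ell)/L$ of $T$. Since $\mathcal L$ is unbounded, $T$ is dense in $[0,1]$.

Now fix $L\in\mathcal L$ with $L>\ell(0)$, and let $t_0\in(0,1)$ solve $\ell(t_0)=L(1-t_0)$. Then $(L-k)(1-t_0)<\ell(1)$. So both inequalities in (4.1) hold with $\delta=1-t$ for all $t$ slightly smaller than $t_0$. One such $t$ belongs to $T$. Hence $1\in T$, a contradiction. □

**PROPOSITION 4.3.** *Assume that $m_2(F)>-\infty$, that $m_2(G)>-\infty$, that $G$ is active, and that $H$ is $\infty$-quasimonotone. Then $F$ is conservative.*

*Proof.* (i) *An order on $C\times[0,1]$.* Since $G$ is active, Proposition 3.2 provides a positive trace of $G$. Restrict it to a short subsegment around a continuity point, and traverse this subsegment backwards. We obtain points $\eta(u)\in D$ and $\eta^*(u)\in G(\eta(u))$, for $u\in[0,1]$, with

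$$\langle\eta^*(u),\eta(v)-\eta(u)\rangle=-w(u)(v-u).$$

The function $w$ lies between two positive constants, has left limits $w(u-)$, and is continuous outside a countable set. Put

$$W(u)=\int_0^uw(v)\,dv,\qquad\Delta=W(1)-W(\tfrac12)>0 .$$

Write $(x,u)\to(y,v)$ if

$$v<u+\frac{\langle x^*,y-x\rangle}{w(u)}\quad\text{for some }x^*\in F(x).$$

This says that an increment of $H$ is positive. Hence the transitive closure $\prec$ of $\to$ is a strict partial order.

Suppose that a closed polygon $\gamma$ in $C$ has finite descent and positive, possibly infinite, gain. We shall construct another closed polygon with the same gain, whose descent is smaller by at least $\Delta/2$. As $\Delta$ does not depend on $\gamma$, repeating the construction gives a contradiction.

(ii) *A potential near the top of $\gamma$.* Let $P$ be the convex hull of the vertices $x_j$ of $\gamma$. Topological notions will refer to its finite-dimensional affine hull. Number the vertices so that $(x_0,1)$ is maximal for $\prec$ among the points $(x_j,1)$. Let $R$ consist of $(x_0,1)$ and of all $(x,u)$ with $(x_0,1)\prec(x,u)$. For $y\in P$, define, in the manner of [11],

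$$p(y)=\sup\Big\{u+\frac{\langle x^*,y-x\rangle}{w(u)}:\ (x,u)\in R,\ x^*\in F(x)\Big\}.$$

For $v\in[0,1]$, we have $(x_0,1)\prec(y,v)$ if and only if $v<p(y)$. Therefore $p(x_j)\le1$ for all $j$, and $p(x_0)=1$. So $p$ is a real-valued, lower semicontinuous convex function on $P$, with $p\le1$. In particular it is absolutely continuous on every segment of $P$.

Let $B=\{x\in P:p(x)>0\}$. If $x\in B$, then $(x,u)\in R$ for $0\le u<p(x)$. Letting $u\uparrow p(x)$ gives

$$p(y)\ge p(x)+\frac{\langle x^*,y-x\rangle}{w(p(x)-)}\qquad(y\in P,\ x^*\in F(x)). \tag{4.2}$$

Consider a segment contained in $B$, with trace $\theta$, and put $q(t)=p(x_t)$. By (4.2), $\theta(t)=w(q(t)-)\,q'(t)$ at each interior point where $q$ is differentiable. The right side equals $(W\circ q)'(t)$ almost everywhere. To see this, note that $W$ is Lipschitz, which settles the points where $q'(t)=0$, and that the convex function $q$ takes each value at most twice with nonzero derivative.

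Consequently, for a polygonal path in $B$, the gain is the difference of the values of $W\circ p$ at its ends, and the descent is the negative variation of $W\circ p$ along it.

In particular $\gamma$ is not contained in $B$. Follow $\gamma$ backwards and forwards from $x_0$ until the first points $x$ and $x'$ where $p=\frac12$. The resulting arc $\alpha$, from $x$ to $x'$, lies in $\{p\ge\frac12\}$. Its gain is $0$ and its descent is at least $\Delta$.

It now suffices to join $x$ to $x'$ by a polygonal path in $B$ with descent at most $\Delta/2$. Such a path also has gain $0$, and we can substitute it for $\alpha$.

(iii) *Lowering the arc.* Since $p\le0$ somewhere on $P$, convexity provides a point $z$ in the relative interior $\operatorname{ri}P$ with $p(z)<\frac14$. Choose $c\in(\frac14,\frac12)$ with $W(\frac12)-W(c)\le\Delta/4$.

The closed convex set $K=\{y\in P:p(y)\le c\}$ is a neighbourhood of $z$, so the gauge $g$ of $K-z$ is Lipschitz. Give $\alpha$ a Lipschitz parametrization on $[0,1]$. Then $g(\alpha(t)-z)>1$, and

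$$y(t)=z+\frac{\alpha(t)-z}{g(\alpha(t)-z)}$$

is a Lipschitz curve in $\operatorname{ri}P$ with $p(y(t))=c$.

Let $y_N$ be the piecewise affine interpolation of $y$ at the points $i/N$. For large $N$, these paths lie in a fixed compact subset of $B\cap\operatorname{ri}P$, on which the subgradients of $p$ are bounded. For almost every $t$, we have $y_N'(t)\to y'(t)$ and

$$(p\circ y_N)'(t)=\langle\xi_N,y_N'(t)\rangle\quad\text{with }\xi_N\in\partial p(y_N(t)).$$

Any cluster point $\xi$ of $(\xi_N)$ belongs to $\partial p(y(t))$. Since $p\circ y$ is constant, $\langle\xi,y(s)-y(t)\rangle\le0$ for all $s$, and hence $\langle\xi,y'(t)\rangle=0$. By dominated convergence, $\int_0^1|(p\circ y_N)'|\,dt\to0$. So the descent of $y_N$ is at most $\Delta/4$ for large $N$.

Finally, by convexity, $p$ decreases from $\frac12$ to $c$ along $[x,y(0)]$ and increases from $c$ to $\frac12$ along $[y(1),x']$. The path formed by $[x,y(0)]$, $y_N$ and $[y(1),x']$ therefore lies in $B$ and has descent at most $\Delta/2$. □

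**THEOREM 4.4.** *Let $F$ and $G$ be active, let $n=2$ or $n=\infty$, and assume that $H$ is $n$-quasimonotone. Then $m_n(F)$ and $m_n(G)$ are finite, and*

$$m_n(F)+m_n(G)\ge0 .$$

*If $n=\infty$, both factors are conservative, $m_\infty(F)=m_2(F)$ and $m_\infty(G)=m_2(G)$.*

*Proof.* Suppose that $m_2(F)<-m_2(G)$, and choose $k\ne0$ strictly between these values. Apply Proposition 4.2 to $F$ with $k$ and to $G$ with $-k$, using the same $\sigma$. The two cycles satisfy $a_0+b_0>0$ and $a_1+b_1>0$, although $H$ is quasimonotone.

Hence $m_2(F)\ge-m_2(G)$. Both indices are less than $+\infty$, so both are finite. For $n=\infty$, apply Propositions 4.3 and 3.3 to each factor. □

The restriction on $n$ cannot be removed.

**THEOREM 4.5.** *For every integer $N\ge3$, there are active, single-valued, analytic operators $F$ on a triangle of $\mathbb R^2$ and $G$ on an interval such that $H$ is $N$-pseudomonotone, while $m_3(F)<0$ and $m_2(G)<0$. In particular $m_N(F)+m_N(G)<0$.*

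*Proof.* (i) Take an equilateral triangle of side $1$, with vertices $v_0,v_1,v_2$ in counterclockwise order and barycentric coordinates $\lambda_0,\lambda_1,\lambda_2$. Indices are read modulo $3$. The function

$$\psi=-\frac{\lambda_0\lambda_1\lambda_2}{\lambda_0\lambda_1+\lambda_1\lambda_2+\lambda_2\lambda_0}$$

is analytic near each point of the triangle other than the vertices. In the interior, $\psi=-h$ with $h=(\sum_j1/\lambda_j)^{-1}$. If a vector $d$ changes $\lambda_j$ by $\xi_j$, then

$$D^2\psi(d,d)=2h^3\sum_{i<j}\frac1{\lambda_i\lambda_j}\Big(\frac{\xi_i}{\lambda_i}-\frac{\xi_j}{\lambda_j}\Big)^2 .$$

If $\lambda_i$ is the smallest coordinate, then $h\ge\lambda_i/3$, and a unit vector along an edge through $v_i$ gives $D^2\psi(d,d)\ge2/27$. By continuity, at all points other than the vertices, $D^2\psi$ is positive semidefinite and has an eigenvalue at least $2/27$.

Put $\varepsilon=1/(200N^2)$, $s=\varepsilon/40$ and $z_j=(1-s)v_j+sv_{j+1}$. Let $C$ be the triangle with vertices $z_j$, let $J$ be the rotation by $\pi/2$, and define on $C$

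$$F_0(x)=\nabla\psi(x)+\varepsilon Jx+\tfrac{\varepsilon}{3}x .$$

We have $\nabla\psi(z_j)=-\nabla\lambda_{j+2}$, so $\langle\nabla\psi(z_j),z_{j+1}-z_j\rangle=-s$. The side $\rho$ of $C$ satisfies $\rho^2=1-3s+3s^2\ge\frac12$. Hence

$$\sum_{j=0}^2\langle F_0(z_j),z_{j+1}-z_j\rangle=-3s+\varepsilon\rho^2\,\frac{\sqrt3-1}2>0. \tag{4.3}$$

(ii) At each point of $C$, we have $DF_0=S+\varepsilon J$, with $S$ positive definite and $\det S\ge2\varepsilon/81>4N^2\varepsilon^2$. Let $(y_j)$ be a nonconstant $N$-periodic sequence in $\mathbb R^2$. Write $d_j=y_{j+1}-y_j$ and $|d|_S^2=\langle Sd,d\rangle$. From $|\det(y,d)|\le|y|_S|d|_S/\sqrt{\det S}$, we get

$$\begin{aligned}\sum_j\langle(S+\varepsilon J)y_j,d_j\rangle&=-\frac12\sum_j|d_j|_S^2+\varepsilon\sum_j\det(y_j-y_0,d_j)\\&\le\Big(-\frac12+\frac{N\varepsilon}{\sqrt{\det S}}\Big)\sum_j|d_j|_S^2<0.\end{aligned} \tag{4.4}$$

Let $e$ be the first basis vector. We claim that there are $c,\tau>0$ such that every $N$-cycle in $C$, with steps $d_j=x_{j+1}-x_j$, satisfies

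$$\max_j|\langle e,d_j\rangle|\le\tau\quad\Longrightarrow\quad\sum_j\langle F_0(x_j),d_j\rangle\le-c\sum_j|d_j|^2. \tag{4.5}$$

By repeating points, we may take the length to be exactly $N$. If the claim is false, choose counterexamples for $c=\tau=1/\nu$, $\nu\to\infty$. A subsequence converges to a cycle on a line orthogonal to $e$, whose sum of increments is nonnegative.

On that line, the tangential component of $F_0$ is the derivative of a strictly convex function. So the limit cycle is constant, say equal to $\bar x$. Now rescale by $y_j=(x_j-x_0)/(\sum_i|d_i|^2)^{1/2}$. A further subsequence converges to a nonconstant periodic sequence with $\sum_j\langle DF_0(\bar x)y_j,y_{j+1}-y_j\rangle\ge0$. This contradicts (4.4).

(iii) Let $M=\max_C|F_0|$, $\Lambda=N(1+M)/\tau$ and $F=F_0+\Lambda e$. Adding a constant does not change the sum of the increments of a cycle, so $m_3(F)<0$ by (4.3). Choose $k>0$ with $k(M+\Lambda)^2\le c$ and $k(M+\Lambda)\le\frac12$.

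Consider an $N$-cycle of $F$ with all $a_j\ge-1$. Since $|d_j|\le1$, we have $\Lambda\langle e,d_j\rangle\ge-1-M$. As $\sum_jd_j=0$, it follows that $|\langle e,d_j\rangle|\le\tau$. Also $|a_j|\le(M+\Lambda)|d_j|$, and $\varphi_k(a)\le a+ka^2$ for $|ka|\le\frac12$. So (4.5) gives

$$\sum_j\varphi_k(a_j)\le0. \tag{4.6}$$

Let $G$ be the restriction of $G_k$ to $[1,1+k]$. It is strictly decreasing, so $m_2(G)<0$, and all its increments satisfy $b_j\le1$.

Suppose that an $N$-cycle of $H$ has $a_j+b_j\ge0$ for all $j$, strictly for one $j$. Then $a_j\ge-1$, so (4.6) holds. But $\varphi_k(a_j)\ge-\varphi_{-k}(b_j)$, strictly for one $j$, and (3.2) gives $\sum_j\varphi_k(a_j)>0$. This contradiction proves the theorem. □

## 5. Arbitrary Families of Factors

Let $(F_i)_{i\in I}$ be a family of operators on convex sets $C_i\subset E_i$. Let $E$ be a linear subspace of $\prod_iE_i$ that contains all finitely supported families, and put $C=E\cap\prod_iC_i$. For $x\in C$, let $F(x)$ be the set of those $x^*\in\prod_iF_i(x_i)$ for which

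$$\langle x^*,d\rangle=\sum_i\langle x_i^*,d_i\rangle$$

converges absolutely for every $d\in E$. We assume that $C$ and all the sets $F(x)$ are nonempty. For finite $I$, this is the ordinary product and the assumption is automatic. For infinite $I$, one may think of $E=\ell^p$.

Cycles of a common length in finitely many factors can be completed to a cycle of $F$ by keeping the other coordinates constant. The increments then add. In particular, finite subproducts inherit $n$-quasimonotonicity.

We denote by $A$ the set of indices of the active factors. In sums of reciprocals we use $1/0=+\infty$.

**PROPOSITION 5.1.** *Let $2\le n\le\infty$. Assume that $A\ne\emptyset$ and that $k_i=m_n(F_i)\ge0$ for all $i\in A$. Let $S=\sum_{i\in A}1/k_i$. Then $F$ is $(n,1/S)$-monotone, where $1/S=0$ if $S=+\infty$.*

*Proof.* Let $a_{ij}$ be the increments of the $i$th component of an $n$-cycle. Every factor is $n$-monotone, and summing over $i$ settles the case $S=+\infty$.

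Let $S<+\infty$. For a finite nonempty set $B\subset A$, the monotonicity of $\varphi_k$ in $k$ and (3.1) give

$$\sum_j\varphi_{1/S}\Big(\sum_{i\in B}a_{ij}\Big)\le\sum_{i\in B}\sum_j\varphi_{k_i}(a_{ij})\le0 .$$

Let $B$ increase to $A$ and use the continuity of $\varphi_{1/S}$. Adding the nonpositive increments of the inactive factors preserves the inequality. □

**PROPOSITION 5.2.** *Let $B\subset I$ be finite and nonempty. For $i\in B$, let $r_i>m_2(F_i)$ with $r_i\ne0$, and put $S'=\sum_{i\in B}1/r_i$. If $S'=0$, then $F$ is not quasimonotone. If $S'\ne0$, then $m_2(F)<1/S'$.*

*Proof.* Apply Proposition 4.2 to each $F_i$, $i\in B$, with the same small $\sigma$. This gives a cycle of $F$ with

$$a_0>(1-e^{-\sigma})S',\qquad a_1>(1-e^{\sigma})S'.$$

If $S'=0$, both increments are positive. Otherwise $\varphi_{1/S'}(a_0)>\sigma S'$ and $\varphi_{1/S'}(a_1)>-\sigma S'$, so $F$ is not $(2,1/S')$-monotone. □

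We can now state the main theorem.

**THEOREM 5.3.** *Assume that at least two factors are active. Let $n=2$ or $n=\infty$, and put $k_i=m_n(F_i)$ for $i\in A$. The following are equivalent.*

(i) *$F$ is $n$-quasimonotone.*

(ii) *$F$ is $n$-pseudomonotone.*

(iii) *One of the following holds:*

- (a) *$k_i\ge0$ for all $i\in A$;*
- (b) *one index $k_{i_0}$ is finite and negative, all the others are positive, and $\sum_{i\in A}1/k_i\le0$.*

*When these conditions hold,*

$$m_n(F)=\frac1S,\qquad S=\sum_{i\in A}\frac1{k_i}, \tag{5.1}$$

*where $1/S$ means $0$ if $S=+\infty$ and $-\infty$ if $S=0$.*

*For $n=\infty$, the conditions are also equivalent to*

(iv) *$F$ is quasimonotone and every active factor is conservative,*

*and they imply that $m_\infty(F_i)=m_2(F_i)$ for all $i$.*

*For every other $n$, (iii) still implies (ii), but (ii) does not imply (iii), even for two analytic factors.*

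*Proof.* We first show, for any $n$, that (iii) implies (ii) and $m_n(F)\ge1/S$. In case (a), this is Proposition 5.1.

In case (b), write $F=(F_{i_0},G)$, where $G$ is the product of the remaining factors. By Proposition 5.1, $G$ is $(n,l)$-monotone with $1/l=\sum_{i\in A\setminus\{i_0\}}1/k_i$. The condition $S\le0$ means that $k_{i_0}+l\ge0$, with strict inequality when $S<0$. So Theorem 4.1 applies.

Clearly (ii) implies (i).

Let $n=2$ and assume (i). By Theorem 4.4, the $k_i$ are finite and $k_i+k_{i'}\ge0$ for distinct $i,i'\in A$. So either (a) holds, or one index $k_{i_0}$ is negative and the others are positive.

Suppose in the latter case that $S>0$. Then there are a finite set $B'\subset A\setminus\{i_0\}$ and numbers $r_i>k_i$, $i\in B'$, with $\sum_{B'}1/r_i>-1/k_{i_0}$. Define $r_{i_0}$ by $1/r_{i_0}=-\sum_{B'}1/r_i$. Then $r_{i_0}>k_{i_0}$, and Proposition 5.2 contradicts (i). Hence (b) holds.

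Let $n=\infty$. By Theorem 4.4, applied to pairs of active factors, (i) implies (iv). Assume (iv). The indices $m_2(F_i)$, $i\in A$, are finite and satisfy (iii), by the case $n=2$. They equal $m_\infty(F_i)$ by Proposition 3.3. So (iii) holds for $n=\infty$. For an inactive factor, both indices are $+\infty$.

It remains to bound $m_n(F)$ from above. For both values of $n$, we now know that $k_i=m_2(F_i)$. Apply Proposition 5.2 with a finite set $B\subset A$ and numbers $r_i>k_i$. In case (b), take $i_0\in B$ and $r_{i_0}<0$.

The resulting sums $S'$ have supremum $S$. They are positive in case (a) and negative in case (b). Since $m_n(F)\le m_2(F)<1/S'$, we obtain (5.1).

The failure of the converse for finite $n\ge3$ is Theorem 4.5. □

For scalar factors, the hypothesis of [3] already yields the cyclic conclusion.

**COROLLARY 5.4.** *Assume that at least two factors are active and that the domain of each active factor is an interval of $\mathbb R$. If $F$ is quasimonotone, then it is cyclically pseudomonotone.*

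*Proof.* The vertices of a closed polygon in an interval cut it into pieces, each of which is traversed equally often in the two directions. If the descent is finite, the trace is integrable on every traversed piece, and the gains cancel. So condition (iv) holds. □

We end by returning from operators to the separable sums of [4, 7].

**THEOREM 5.5.** *Let $F$ be a cyclically quasimonotone product of finitely many factors, at least two, all of them active. Put $k_i=m_2(F_i)$. If some $k_i$ is negative, assume that the traces of that factor are integrable. Then there are functions $f_i:C_i\to\mathbb R$, unique up to additive constants, such that*

$$f_i(y)-f_i(x)\ge\varphi_{k_i}(\langle x^*,y-x\rangle)\qquad(x,y\in C_i,\ x^*\in F_i(x)). \tag{5.2}$$

*If $k_i\ge0$, then $f_i$ is convex and $F_i\subset\partial f_i$. If $k_i<0$, then $\exp(-k_if_i)$ is convex.*

*The sum $f(x)=\sum_if_i(x_i)$ is quasiconvex. For $x,y\in C$ and $x^*\in F(x)$, the inequality $\langle x^*,y-x\rangle\ge0$ implies $f(y)\ge f(x)$, and strict inequality implies strict inequality.*

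*The integrability assumption is necessary for (5.2).*

*Proof.* The traces of a monotone factor are bounded, so all traces are integrable. By Theorem 5.3, each factor has zero gain on closed polygons. Fix $c_i\in C_i$ and let $f_i(y)$ be the gain of $[c_i,y]$. Then $f_i(y)-f_i(x)$ is the gain of $[x,y]$, and (5.2) follows from Proposition 3.2(ii), as in Proposition 3.3. For $k_i\ge0$ we have $\varphi_{k_i}(a)\ge a$, which gives convexity and $F_i\subset\partial f_i$.

Conversely, let $f_i$ be any real-valued function satisfying (5.2). Take $\kappa>0$ with $\kappa\ge-k_i$, and put $\Phi=\exp(\kappa f_i)$. Then

$$\Phi(y)\ge\Phi(x)\big(1+\kappa\langle x^*,y-x\rangle\big).$$

So $\Phi$ is a supremum of affine functions, and in particular it is convex. On every segment it is positive and absolutely continuous, with derivative $\kappa\Phi\theta$ almost everywhere. Thus $f_i$ is a primitive of each trace. This proves uniqueness and the necessity of integrability.

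Now put $a_i=\langle x_i^*,y_i-x_i\rangle$. In case (a) of Theorem 5.3, $f(y)-f(x)\ge\sum_ia_i$. In case (b), let $b=\sum_{i\ne i_0}a_i$, and let $l\ge-k_{i_0}$ be as in the proof of that theorem. By (5.2) and (3.1), $\varphi_l(b)$ is finite and

$$f(y)-f(x)\ge\varphi_l(b)+\varphi_{k_{i_0}}(a_{i_0})\ge\varphi_l(b)-\varphi_l(-a_{i_0}).$$

The two implications follow in both cases.

Finally, let $x\in[y,y']$ and $x^*\in F(x)$. One of $\langle x^*,y-x\rangle$ and $\langle x^*,y'-x\rangle$ is nonnegative. Hence $f(x)\le\max(f(y),f(y'))$. □

*Remark.* The integrability assumption is not automatic. The product of Example (b) with $G_{-1}$ is quasimonotone by Theorem 4.1, and hence cyclically pseudomonotone by Corollary 5.4. Its first factor has a nonintegrable trace. Theorem 5.3 therefore also covers products that have no potential of the form (5.2).
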